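\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\YI}{\mathrm{YI}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\wG}{\widehat{\Gamma}}
\newcommand{\wU}{\widehat{\Upsilon}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{ROC curves for functional markers with a growing number of principal components}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ROC curve of a functional marker may be estimated by fitting a quadratic index to the first $k$ sample principal components and evaluating it on the same $n$ curves. Consistency of this estimator was known for a fixed dimension and a fixed basis. We find its almost sure limit when the basis is estimated and $k\to\infty$, $k/n\to0$. The populations are only required to have finite relative entropy with respect to some Gaussian law, and nothing is assumed about the decay or spacing of the eigenvalues. The limit is that of the population index combined with a spurious binormal marker, whose strength is determined by $k^2/n$. For Gaussian populations that are not mutually singular, the estimator converges to the optimal ROC curve if and only if $k^2/n\to0$. For singular ones it always does. The linear index is consistent throughout the range $k/n\to0$.
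\end{abstract}

\noindent\textbf{Keywords:} Consistency; Functional data; Principal components; Quadratic index; Resubstitution; ROC curve.

\section{Introduction}

The ability of a marker to separate diseased from healthy subjects is commonly summarized by its ROC curve, by the area under it (AUC) and by the Youden index. When the marker is itself a curve, it must first be reduced to a real score. This score is usually learnt from the same subjects on which it is evaluated. It is then important to know how complex the score may be before the estimated curve starts to reflect the fitting rather than the disease.

Bianco, Boente and Pardo-Fern\'andez (2024), henceforth BBP, proposed to project the data on the first $k$ eigenfunctions of the pooled sample covariance operator and to build a linear or a quadratic index from the projections. They proved strong uniform consistency of the resulting ROC estimators. For the quadratic index, their Theorem 4.4 keeps both $k$ and the basis fixed and assumes that the coefficients converge. For the linear index, their Theorem 4.3 allows $k/n\to0$, but the basis is again fixed and the estimated direction is assumed to converge in norm. A fixed dimension discards information in general. BBP also point out an obstacle to letting it grow: the formal limit of the quadratic index is defined only on a set of probability zero.

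Growing dimensions have been studied in functional classification, where the target is the error on a new subject. Delaigle and Hall (2012) showed that this error may vanish, and Berrendero et al.\ (2018) related this to the singularity of Gaussian measures. For the linear rule, Kraus and Stefanucci (2019) obtain the optimal error when $n\lambda_k^4\to\infty$ and a condition on the eigengaps holds, where $\lambda_k$ is the $k$th eigenvalue. Dai et al.\ (2017) allow unequal covariances with common eigenfunctions and simple eigenvalues, and prove that a suitable sequence of dimensions exists. Wang et al.\ (2021) derive minimax rates for a diagonal quadratic rule in a known common eigenbasis. In finite dimension, the optimism of resubstitution and the quadratic growth of the sample size needed by quadratic rules are old observations; see Raudys and Jain (1991), and Copas and Corbett (2002) for ROC curves. None of these works gives the limit of the estimator of BBP when $k$ grows.

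We determine this limit for a class of populations that contains all pairs of equivalent Gaussian laws and many non-Gaussian ones. The eigenvalues are arbitrary, the eigenfunctions need not be common, and $k$ may be chosen from the data. The answer depends on $k$ and on the sample sizes $n_D,n_H$ only through
\begin{equation}\label{eq:tau}
\tau_n^2=\frac{k(k+3)}{2}\left(\frac1{n_D}+\frac1{n_H}\right).
\end{equation}
The estimator is consistent if $\tau_n\to0$, has an explicit limit if $\tau_n\to\tau\in(0,\infty)$, and indicates perfect discrimination if $\tau_n\to\infty$.

Section \ref{sec:prel} fixes the notation, and Section \ref{sec:fun} describes the indexes and their population counterparts. The main results are stated in Section \ref{sec:cons}. Section \ref{sec:real} discusses their bearing on the cardiotoxicity study of BBP, and Section \ref{sec:final} contains some closing comments. All proofs are given in the Appendix.

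\section{Preliminaries}\label{sec:prel}

Let $Y_D$ and $Y_H$ be independent scores of a diseased and a healthy subject, with distribution functions $F_D$ and $F_H$. For $0<p<1$, put $\ROC(p)=1-F_D\{F_H^{-1}(1-p)\}$. The summary measures are
\[
\AUC=\int_0^1\ROC(p)\,dp=\PP(Y_D>Y_H),\qquad \YI=\sup_{0<p<1}\{\ROC(p)-p\}.
\]
For non-decreasing functions $R_n,R:(0,1)\to[0,1]$, we write $R_n\Rightarrow R$ if $R_n(p)\to R(p)$ at every continuity point of $R$. By dominated convergence and monotonicity, the areas and the Youden indexes then converge too. The convergence is uniform if $R$ is \emph{regular}, that is, continuous with $R(0+)=0$ and $R(1-)=1$. When $F_D$ and $F_H$ are continuous, the ROC curve is regular if $F_H$ is strictly increasing on $\mathbb R$, or if the law of $Y_D$ is absolutely continuous with respect to that of $Y_H$.

\begin{lemma}\label{lem:roc}
If $F_{j,n}\to F_j$ weakly and $F_j$ is continuous, $j=D,H$, then the associated curves satisfy $\ROC_n\Rightarrow\ROC$.
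\end{lemma}

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|\cdot\|$ for the Hilbert space or operator norm, and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. The Gaussian law with mean $\mu$ and covariance operator $\Gamma$ is $\GG(\mu,\Gamma)$, and $\mathcal K(P,Q)=\int\log(dP/dQ)\,dP$ is the relative entropy.

\section{Functional setting}\label{sec:fun}

For $j=D,H$, the marker $X_j$ takes values in an infinite-dimensional separable Hilbert space $\HH$. It has law $P_j$, mean $\mu_j$ and covariance operator $\Gamma_j$. We observe the first $n_j$ terms of two independent i.i.d.\ sequences $X_{j,i}\sim P_j$, and set $n=n_D+n_H$.

\subsection{The estimated indexes}

Let $\overline X_j$ and $\wG_j$ be the sample mean and covariance operator, with divisor $n_j$, and let $\wG=(n_D\wG_D+n_H\wG_H)/n$. Denote by $V_k$ the span of the first $k$ eigenfunctions of $\wG$. Given a basis $v_1,\dots,v_k$ of $V_k$, put $y=y(x)=(\langle x,v_1\rangle,\dots,\langle x,v_k\rangle)^\top$. Let $\bar y_j$ and $S_j$ be the mean and covariance matrix of the vectors $y(X_{j,i})$. Up to positive factors, the indexes of BBP are
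\begin{align*}
\wU_Q(x)&=\tfrac12\,y^\top\widehat By+\widehat b^\top y,\qquad \widehat B=S_H^{-1}-S_D^{-1},\quad \widehat b=S_D^{-1}\bar y_D-S_H^{-1}\bar y_H,\\
\wU_L(x)&=y^\top\{w_nS_D+(1-w_n)S_H\}^{-1}(\bar y_D-\bar y_H),
\end{align*}
where $w_n=1/2$ or $w_n=n_D/n$. Neither depends on the choice of the basis. Under our assumptions, both are well defined with probability one when $k<\min(n_D,n_H)$.

Two curves are attached to an estimated index $\wU$. The estimator $\widehat\ROC$ of BBP is computed from the empirical distributions of the scores $\wU(X_{j,i})$. The conditional curve $\ROC_{\wU}$ is that of $\wU(X_D)$ and $\wU(X_H)$ for new subjects, given the data.

\subsection{The limiting indexes}

Our assumption on the populations is the following.
\begin{itemize}
\item[\textbf{B1}] There is a Gaussian law $\gamma$ on $\HH$, with injective covariance operator $\Gamma_0$, such that $\mathcal K(P_j,\gamma)<\infty$ for $j=D,H$.
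\end{itemize}
The law $\gamma$ need not be known. By the Feldman--H\'ajek theorem, \textbf{B1} holds with $\gamma=P_H$ for any two Gaussian laws that have injective covariances and are not mutually singular. It also holds for finite mixtures of equivalent Gaussian laws of this kind. By Girsanov's theorem, it holds for processes $dX_j=\beta_j(t,X_j)\,dt+\sigma\,dW$ on $[0,1]$ with $X_j(0)=0$ and $\E\int\beta_j^2\,dt<\infty$, however non-linear the drifts are.

A common translation of the data only adds constants to the indexes, so we take $\gamma$ centred. Let $(\lambda_\ell,\phi_\ell)$ be the eigenelements of $\Gamma_0$. Put $e_\ell=\lambda_\ell^{-1/2}\phi_\ell$ and $\xi_\ell(x)=\langle x,e_\ell\rangle$. Let $a_j$ and $\Sigma_j$ be the mean vector and covariance matrix of the sequence $\xi=(\xi_\ell)$ under $P_j$. Identifying $\HH$ with $\ell^2$ through $(\phi_\ell)$, we have $\mu_j=\Gamma_0^{1/2}a_j$ and $\Gamma_j=\Gamma_0^{1/2}\Sigma_j\Gamma_0^{1/2}$. A superscript $m$ on a vector or matrix denotes its restriction to the first $m$ coordinates. Define
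\[
\Upsilon_m=\tfrac12\{(\xi^m)^\top B_m\xi^m-\tr B_m\}+b_m^\top\xi^m,
\]
where $B_m=(\Sigma_H^m)^{-1}-(\Sigma_D^m)^{-1}$ and $b_m=(\Sigma_D^m)^{-1}a_D^m-(\Sigma_H^m)^{-1}a_H^m$.

Centring removes the obstacle mentioned in the Introduction. For Gaussian laws this is classical; see Rao and Varadarajan (1963).

\begin{proposition}\label{prop:pop}
Assume \textbf{B1}. Then:
\begin{itemize}
\item[a)] $\E\|X_j\|^2<\infty$, $a_j\in\ell^2$, $\|\Sigma_j-I\|_F<\infty$, and $\Sigma_j$ has a bounded inverse.
\item[b)] $\Upsilon_m$ converges in $L^2(\gamma)$ and in $L^1(P_j)$ to an index $\Upsilon_Q$. Up to an additive constant, $\Upsilon_Q$ is the log-likelihood ratio of $\GG(\mu_D,\Gamma_D)$ to $\GG(\mu_H,\Gamma_H)$.
\item[c)] If $(\mu_D,\Gamma_D)=(\mu_H,\Gamma_H)$, then $\Upsilon_Q=0$. Otherwise $\Upsilon_Q(X_j)$ has a continuous distribution.
\end{itemize}
\end{proposition}

For $w=\lim w_n$, the limiting linear index is
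\[
\Upsilon_L=\xi^\top\{w\Sigma_D+(1-w)\Sigma_H\}^{-1}(a_D-a_H).
\]
This series converges in $L^2(\gamma)$ and in $L^2(P_j)$, but it need not have the form $\langle\beta_0,x\rangle$ with $\beta_0\in\HH$.

\section{Consistency results}\label{sec:cons}

We will use two further assumptions.
\begin{itemize}
\item[\textbf{B2}] $n_j/n\to\pi_j\in(0,1)$ for $j=D,H$.
\item[\textbf{B3}] The dimension $k=k_n$ may depend on the data in any way, and satisfies $k_n\to\infty$ and $k_n/n\to0$ almost surely.
\end{itemize}
Let $Z\sim N(0,1)$ be independent of the markers. For $0\le\tau<\infty$, denote by $\ROC_\tau$ the ROC curve of the two distributions of
\[
Y_D=\Upsilon_Q(X_D)+\tau Z+\tau^2\qquad\text{and}\qquad Y_H=\Upsilon_Q(X_H)+\tau Z .
\]
In particular, $\ROC_0$ is the curve of the population index $\Upsilon_Q$. Theorem \ref{th:main} is our main result.

\begin{theorem}\label{th:main}
Assume \textbf{B1}--\textbf{B3} and consider the index $\wU_Q$. With probability one, the following statements hold along every subsequence on which $\tau_n$, defined in \eqref{eq:tau}, tends to some $\tau\in[0,\infty]$.
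\begin{itemize}
\item[a)] If $\tau=0$ and $(\mu_D,\Gamma_D)\ne(\mu_H,\Gamma_H)$, then $\widehat\ROC\Rightarrow\ROC_0$ and $\ROC_{\wU_Q}\Rightarrow\ROC_0$. Both convergences are uniform if $P_D\ll P_H$.
\item[b)] If $0<\tau<\infty$, then $\sup_{0<p<1}|\widehat\ROC(p)-\ROC_\tau(p)|\to0$.
\item[c)] If $\tau=\infty$, then $\widehat\ROC(p)\to1$ for every $p\in(0,1)$.
\end{itemize}
In each case, $\widehat\AUC$ and $\widehat\YI$ converge to the area and the Youden index of the limit.
\end{theorem}

For Gaussian populations the picture can be completed. Let $\ROC^*(p)$ be the largest power of a test of $P_H$ against $P_D$ at level $p$, and let $\AUC^*$ and $\YI^*$ be its summary measures. No index, quadratic or not, has a higher ROC curve.

\begin{theorem}\label{th:gauss}
Let $P_D$ and $P_H$ be any Gaussian laws with injective covariance operators. Assume \textbf{B2} and \textbf{B3}, and consider the index $\wU_Q$.
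\begin{itemize}
\item[a)] If $P_D$ and $P_H$ are not mutually singular, then with probability one the following four statements are equivalent:
\[
\sup_p|\widehat\ROC(p)-\ROC^*(p)|\to0,\quad \widehat\AUC\to\AUC^*,\quad \widehat\YI\to\YI^*,\quad k_n^2/n\to0 .
\]
\item[b)] If they are mutually singular, then $\widehat\ROC\Rightarrow\ROC^*\equiv1$ almost surely.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:binormal}
In the setting of Theorem \ref{th:gauss}a), $\ROC_\tau$ is the optimal curve that would be available if, besides $X$, one observed an independent marker with law $N(\tau,1)$ in the diseased and $N(0,1)$ in the healthy population. Suppose that $\Gamma_D=\Gamma_H$ and put $\Delta=\|\Gamma_H^{-1/2}(\mu_D-\mu_H)\|$. Then $\ROC_\tau(p)=\Phi\{(\Delta^2+\tau^2)^{1/2}+\Phi^{-1}(p)\}$. A subsequence argument gives, almost surely,
\begin{equation}\label{eq:null}
\widehat\AUC-\Phi\big[\{(\Delta^2+\tau_n^2)/2\}^{1/2}\big]\to0 .
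\end{equation}
\end{remark}

The linear index tolerates many more components. In contrast with Theorem 4.3 of BBP, the next result assumes neither that an optimal direction exists in $\HH$ nor that it is consistently estimated.

\begin{theorem}\label{th:lin}
Assume \textbf{B1}--\textbf{B3} and $\mu_D\neq\mu_H$, and consider the index $\wU_L$. Then, almost surely, $\widehat\ROC\Rightarrow\ROC_{\Upsilon_L}$ and $\ROC_{\wU_L}\Rightarrow\ROC_{\Upsilon_L}$. Both convergences are uniform if $P_D\ll P_H$.
\end{theorem}

Finally, if one is willing to assume that the coefficients converge, as BBP do, then no restriction on the dimension, the basis or the sample size ratio is needed. The following elementary statement contains the ROC consistency assertions of their Theorems 4.2--4.4.

\begin{proposition}\label{prop:free}
Let $P_D,P_H$ be arbitrary and $n_D,n_H\to\infty$. Let $\wU(x)=\langle x,\widehat Ax\rangle+\langle\widehat\alpha,x\rangle$, where, almost surely, $\widehat A\to A$ in the weak operator topology and $\widehat\alpha\to\alpha$ weakly. Put $\Upsilon(x)=\langle x,Ax\rangle+\langle\alpha,x\rangle$. If $\Upsilon(X_D)$ and $\Upsilon(X_H)$ have continuous distributions, then $\widehat\ROC\Rightarrow\ROC_\Upsilon$ almost surely. The convergence is uniform if $\ROC_\Upsilon$ is regular.
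\end{proposition}

This proposition does not lead to Theorem \ref{th:main}, because $\Gamma_H^{-1}-\Gamma_D^{-1}$ is unbounded in general.

\section{Real dataset analysis}\label{sec:real}

BBP apply the quadratic index to echocardiographic curves of 270 breast cancer patients, 27 of whom developed cardiac dysfunction. They use $k=11$ components and report $\widehat\AUC=0.8877$, well above the value $0.7034$ of the linear index. For this design,
\[
\tau_n^2=77\left(\frac1{27}+\frac1{243}\right)\approx3.17 .
\]
Formula \eqref{eq:null} with $\Delta=0$ then gives $\widehat\AUC\approx\Phi(1.259)\approx0.90$ for two \emph{identical} Gaussian populations.

This is an asymptotic approximation, not a test. The ratio $k/n_D$ is not small, and we have not reanalysed the curves. It does suggest that the reported area, by itself, is not evidence that the quadratic index discriminates better, and that a permutation or cross-validated assessment is needed.

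\section{Final Comments}\label{sec:final}

For the quadratic index, the condition $k/n\to0$ of the linear theory must be replaced by $k^2/n\to0$. The quantity $\tau_n$ measures the departure from this condition and can be computed from the design alone. Accurate estimation of individual eigenfunctions plays no role.

Our results concern fully observed curves and give no rates of convergence. Theorem \ref{th:main} is not distribution-free, since it rests on \textbf{B1}. We make no claim about the conditional curve $\ROC_{\wU_Q}$ when $\tau>0$ or when the populations are singular Gaussian laws.

\section{Appendix: Proofs}

Constants $C$ may depend on $P_D,P_H,\gamma,\pi_D$, but never on $m,n,k$ or $\eps$. The same holds for $O(\cdot)$, while $O_m(\cdot)$ may depend on $m$. We use the following known facts.
\begin{itemize}
\item[(F1)] Let $O$ be a uniformly distributed orthonormal $k$-frame in a Euclidean space of dimension $N>\max(k,2)$. If $\Psi$ is $K$-Lipschitz for $\|\cdot\|_F$, then $\PP\{|\Psi(O)-\E\Psi(O)|>t\}\le2\exp(-c_0Nt^2/K^2)$, with $c_0$ universal (Meckes, 2019, Theorem 5.17).
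\item[(F2)] A sum of independent centred variables $Y_a$, with total variance $s^2$, is within $C\sum\E|Y_a|^3/s^2$ of $N(0,s^2)$ in the Wasserstein distance $W_1$ (Chen et al., 2011, Chapter 4).
\item[(F3)] A polynomial of degree at most two in a Gaussian vector, with variance one, falls in a given interval of length $\delta$ with probability at most $C\delta^{1/2}$ (Carbery and Wright, 2001).
\item[(F4)] A non-zero continuous polynomial vanishes with probability zero under a Gaussian law with full support (Bogachev, 1998, Section 5.10).
\end{itemize}

\subsection{Proof of the results in Sections \ref{sec:prel} and \ref{sec:fun}}

\begin{proof}[Proof of Lemma \ref{lem:roc}]
By P\'olya's theorem, $F_{j,n}\to F_j$ uniformly. For small $\eta>0$ and large $n$, the quantile $F_{H,n}^{-1}(1-p)$ therefore lies between $F_H^{-1}(1-p-\eta)$ and $F_H^{-1}(1-p+\eta)$. Hence $\ROC(p-\eta)-o(1)\le\ROC_n(p)\le\ROC(p+\eta)+o(1)$.
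\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pop}]
A polynomial $p$ of degree at most two in $\xi$ satisfies $\E_\gamma\exp\{|p|/(C\|p\|_{L^2(\gamma)})\}\le2$. The entropy inequality $\E_Pf\le\mathcal K(P,\gamma)+\log\E_\gamma e^f$ then gives $\E_{P_j}|p|\le C\|p\|_{L^2(\gamma)}$. In particular, for all $m$, all symmetric $R$ and all $r$,
\begin{equation}\label{eq:ent}
\E_{P_j}\big|(\xi^m)^\top R\xi^m-\tr R+r^\top\xi^m\big|\le C(\|R\|_F+|r|).
\end{equation}
By duality, $a_j\in\ell^2$ and $\|\Sigma_j-I\|_F<\infty$. It follows that $\E\|X_j\|^2\le C\sum\lambda_\ell<\infty$. For $0\neq c\in\ell^2$, the variable $c^\top\xi$ has no atoms under $\gamma$, and so none under $P_j$. Thus $\Sigma_j$ is injective. Being a compact perturbation of $I$, it has a bounded inverse. This proves a).

Now $\|\Sigma_j^m\oplus I-\Sigma_j\|_F\to0$, and the inverses are uniformly bounded. Hence $B_m\oplus0\to B=\Sigma_H^{-1}-\Sigma_D^{-1}$ for $\|\cdot\|_F$, and $(b_m,0)\to b=\Sigma_D^{-1}a_D-\Sigma_H^{-1}a_H$ in $\ell^2$. So $\Upsilon_m$ converges in $L^2(\gamma)$ and, by \eqref{eq:ent}, in $L^1(P_j)$. The laws $\GG(\mu_j,\Gamma_j)$ are equivalent to $\gamma$ by a) and the Feldman--H\'ajek theorem. Up to a constant, $\Upsilon_m$ is the log-likelihood ratio of their $m$-dimensional marginals, and martingale convergence gives b).

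Finally, $(B,b)=0$ exactly when the two means and the two covariances agree. Otherwise, diagonalizing $B$ writes $\Upsilon_Q$, under $\gamma$, as a sum of independent terms, one of which has a density. Since $P_j\ll\gamma$, c) follows.
\end{proof}

We also check that the indexes are well defined. Let $\mathcal E\subset\mathbb R^n$ be the space of vectors with zero sum in each group. The Gram matrix of the group-centred curves is a non-negative form on $\mathcal E$, and every such form is attained by some data set. For $k<\min(n_D,n_H)$, consider the forms that are singular, have a repeated eigenvalue, or have a non-zero vector vanishing on one group in their leading $k$-dimensional eigenspace. They make up a semialgebraic Lebesgue null set, which lies in the zero set of a non-zero polynomial. By (F4), this set is avoided almost surely for Gaussian populations with injective covariances, and by absolute continuity under \textbf{B1}. Outside it, $V_k$ is uniquely defined and $S_D,S_H$ are invertible.

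\subsection{Auxiliary results}

Unless otherwise stated, \textbf{B1}--\textbf{B3} are assumed. We call $\xi^m(x)$ the \emph{head} of $x$. Let $P_j^m$ be the law under which the head is distributed as under $P_j$, while $\xi_{m+1},\xi_{m+2},\dots$ are i.i.d.\ $N(0,1)$ and independent of it. Write $\PP^m$ for the law of samples drawn from $P_D^m$ and $P_H^m$.

The plan is to prove exponential bounds under $\PP^m$, with exponents that do not depend on $m$, and to transfer them to the true law. Call a family of events $A^m_{n,k}$ \emph{negligible} if there is $c>0$ such that, for every $m$ and some $\kappa_m>0$,
\[
\max_{k\le\kappa_mn}\PP^m(A^m_{n,k})\le e^{-cn}\quad\text{for all large }n.
\]
The transfer is the change of measure familiar from the Chernoff--Stein lemma.

\begin{lemma}\label{lem:transfer}
If $A^m_{n,k}$ is negligible, then for every sufficiently large $m$, with $\PP$-probability one, $A^m_{n,k_n}$ occurs for only finitely many $n$.
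\end{lemma}

\begin{proof}
By the chain rule, $\mathcal K(P_j,P_j^m)$ equals $\mathcal K(P_j,\gamma)$ minus the relative entropy between the laws of the head under $P_j$ and $\gamma$. It therefore tends to $0$. Take $m$ so large that it is below $c/2$ for $j=D,H$. By the strong law, $\Lambda_n=\sum_{j,i}\log(dP_j/dP_j^m)(X_{j,i})\le cn/2$ for large $n$, almost surely. Moreover,
\[
\PP\Big(\{\Lambda_n\le cn/2\}\cap\bigcup_{k\le\kappa_mn}A^m_{n,k}\Big)\le e^{cn/2}\,\kappa_mn\,e^{-cn}.
\]
The Borel--Cantelli lemma and \textbf{B3} complete the proof.
\end{proof}

The next lemma replaces perturbation bounds for eigenfunctions. It reflects the upward bias of sample eigenvalues, whose regularizing effect was used in regression by Hucker and Wahl (2023). The proof is an integration by parts of Stein--Haff type (Haff, 1979).

\begin{lemma}\label{lem:wishart}
For each $\eps\in(0,1)$ there are $c,\kappa,N_0>0$, depending only on $\eps$, with the following property. Let $W=\sum_{i\le N}X_i\otimes X_i$, where the $X_i$ are i.i.d.\ $\GG(0,\Gamma)$ and $\Gamma$ is injective. If $N\ge N_0$ and $k\le\kappa N$, then with probability at least $1-e^{-cN}$,
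\[
N\langle v,\Gamma v\rangle\le(1+\eps)\langle v,Wv\rangle
\]
for all $v$ in the span of the first $k$ eigenfunctions of $W$.
\end{lemma}

\begin{proof}
We first work in a finite dimension larger than $k$. Write $W=A^\top A$, where $A$ has rows $X_i^\top$. Let $l_1\ge l_2\ge\cdots$ be the eigenvalues of $W$ and $u_a$ its eigenvectors. Put
\[
\Pi=\sum_{a\le k}u_au_a^\top,\qquad G=\sum_{a\le k}l_a^{-1}u_au_a^\top,\qquad T=X^\top GX,
\]
where $X\sim N(0,\Gamma)$ is independent of $A$, and let $x_a=u_a^\top X$.

Where $l_k>l_{k+1}$, the matrix $G$ is a smooth function of $W$. In the basis $(u_a)$, its differential multiplies the entry $(a,b)$ by the divided difference
\[
f_{ab}=f_{ba}=\begin{cases}-1/(l_al_b),&a,b\le k,\\ 1/\{l_a(l_a-l_b)\}>0,&a\le k<b,\\ 0,&a,b>k.\end{cases}
\]
Consider the vector field $U(A)=AGXX^\top$. Its divergence with respect to $A$ is
\begin{align*}
\operatorname{div}U&=NT+\sum_iX_i^\top\,dG[X_iX^\top+XX_i^\top]\,X\\
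&=NT+\sum_{a,b}l_af_{ab}x_b^2+\sum_al_af_{aa}x_a^2\;\ge\;(N-k-1)T .
\end{align*}
The derivative of $W$ along $U$ is $\dot W=\Pi XX^\top+XX^\top\Pi$. Hence
\[
\dot T=\sum_{a,b}f_{ab}(1_{a\le k}+1_{b\le k})x_a^2x_b^2\ge-2T^2 .
\]
Also $\Pi\dot W\Pi$ is non-negative and $(I-\Pi)\dot W(I-\Pi)=0$, so the derivative of $l_k-l_{k+1}$ along $U$ is non-negative.

Let $\chi\in[0,1]$ be a smooth non-decreasing function of $l_k-l_{k+1}$, equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,\infty)$. For an integer $t\ge0$, the fields $\chi T^tU$ and $\chi T^t\Pi X$ are locally Lipschitz in $A$ and in $X$, respectively. They and their derivatives have polynomial growth. Gaussian integration by parts, first in $A$ and then in $X$, gives
\begin{align*}
(N-k-1-2t)\,\E(\chi T^{t+1})&\le\E\operatorname{div}_A(\chi T^tU)=\E(\chi T^tX^\top\Pi\Gamma^{-1}X)\\
&=\E\operatorname{div}_X(\chi T^t\Pi X)=(k+2t)\,\E(\chi T^t).
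\end{align*}

Let $\beta=\|\Gamma^{1/2}G\Gamma^{1/2}\|$. This is the supremum of $\langle v,\Gamma v\rangle/\langle v,Wv\rangle$ over the range of $\Pi$. Given $A$, the variable $T$ is stochastically larger than $\beta$ times a $\chi^2_1$ variable. Iterating the last display and letting $\eta\to0$, we obtain, for $k+2s<N$,
\[
\E\beta^s\le\prod_{t=0}^{s-1}\frac{k+2t}{(1+2t)(N-k-1-2t)}\le\binom{k+s}{k}(N-k-2s)^{-s}.
\]
The bound extends to $\HH$ by truncation and Fatou's lemma, since $l_k>l_{k+1}$ almost surely by (F4).

Take $s=\lfloor\eps N/16\rfloor$ and $k\le\eps N/8$. Markov's inequality gives $\PP(N\beta>1+\eps)\le\binom Nk(1+\eps/2)^{-s}$. This is exponentially small in $N$ when $k/N$ is below a sufficiently small $\kappa$.
\end{proof}

From now on, $\Pi$ is the orthogonal projection on $V_k$. Put $\Sigma=\pi_D\Sigma_D+\pi_H\Sigma_H$, $\Gamma=\pi_D\Gamma_D+\pi_H\Gamma_H$, and
\[
\|v\|_n^2=\langle v,\wG v\rangle,\qquad \|x\|_*=\sup\{\langle x,v\rangle:v\in V_k,\ \|v\|_n\le1\}.
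\]

\begin{lemma}\label{lem:pc}
With probability one:
\begin{itemize}
\item[a)] $\Pi u\to u$ for every $u\in\HH$;
\item[b)] $\limsup_n\sup_{0\ne v\in V_k}\langle v,\Gamma v\rangle/\|v\|_n^2\le1$;
\item[c)] $\|\overline X_j-\mu_j\|_*\to0$;
\item[d)] $\|\Gamma u-\wG u\|_*\to0$ for every $u\in\HH$.
\end{itemize}
Part a) only requires \textbf{B2}, \textbf{B3}, finite second moments and an injective $\Gamma$.
\end{lemma}

\begin{proof}
a) By the strong law, $\|\wG-\Gamma\|\to0$ and $\tr\wG$ is bounded. Thus
\[
\|(I-\Pi)\Gamma u\|\le\big(\|\wG-\Gamma\|+k^{-1}\tr\wG\big)\|u\|\to0,
\]
and the range of $\Gamma$ is dense.

b) Let $\Gamma^{(m)}=\Gamma_0^{1/2}(\Sigma^m\oplus I)\Gamma_0^{1/2}$. Let $A^m_{n,k}$ be the event that $\langle v,\Gamma^{(m)}v\rangle>(1+2\eps)\|v\|_n^2$ for some $v\in V_k$. Expressing the centred data in an orthonormal basis of $\mathcal E$, we can write
\[
n\wG=\Gamma_0^{1/2}[A_1,A_2]^\top[A_1,A_2]\Gamma_0^{1/2}.
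\]
Here $A_1$ is $(n-2)\times m$ and $A_1^\top A_1$ is the within-group scatter matrix of the heads. Under $\PP^m$, the entries of $A_2$ are i.i.d.\ $N(0,1)$ and independent of $A_1$. By rotation invariance of $A_2$, the conditional probability of $A^m_{n,k}$ given the heads is a function $\rho(A_1^\top A_1)$. This function does not depend on the law of the heads.

Lemma \ref{lem:wishart}, applied to heads with law $N(0,\Sigma^m)$, shows that $\int\rho\,\psi_n\le e^{-cn}$ for $k\le\kappa n$ and large $n$. Here $\psi_n$ is the Wishart$(n-2,\Sigma^m)$ density, and $c,\kappa$ depend only on $\eps$. By Stirling's formula,
\[
n^{-1}\log\psi_n(ns)\to-\tfrac12\big[\tr\{(\Sigma^m)^{-1}s\}-m-\log\det\{(\Sigma^m)^{-1}s\}\big],
\]
locally uniformly in positive definite $s$. Hence there is a neighbourhood $\mathcal N$ of $\Sigma^m$ such that $\int_{n\mathcal N}\rho\le e^{-cn/2}$ for large $n$.

Let $\xi^0$ and $S^0$ be the mean and the scatter matrix of the first $m+1$ diseased heads. Since $P_D\ll\gamma$, the matrix $S^0$ has a conditional Lebesgue density $h(\cdot\mid\xi^0)$. The difference $A_1^\top A_1-S^0$ is a function of $\xi^0$ and of the remaining heads. Integrating over $S^0$ first,
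\[
\PP^m\big\{A^m_{n,k},\ A_1^\top A_1\in n\mathcal N,\ h(S^0\mid\xi^0)\le n\big\}\le n\int_{n\mathcal N}\rho\le ne^{-cn/2}.
\]
These events are therefore negligible. Under $\PP$, the two added conditions hold for large $n$ almost surely. So Lemma \ref{lem:transfer} shows that $A^m_{n,k_n}$ occurs finitely often when $m$ is large. Since $\Gamma\le(1+\eps)\Gamma^{(m)}$ for large $m$, and $\eps$ is arbitrary, b) follows.

As $\Gamma_0\le C\Gamma$, we also have, for large $n$,
\begin{equation}\label{eq:dom}
\langle v,\Gamma_0v\rangle\le C\|v\|_n^2\quad(v\in V_k),\qquad\text{and hence}\qquad\|\Gamma_0^{1/2}a\|_*\le C|a|\quad(a\in\ell^2).
\end{equation}

c) Let $T_j$ be the projection of $\overline X_j$ on the closed span of $\{\phi_\ell:\ell>m\}$. Under $\PP^m$, it is centred Gaussian, independent of $\wG$, with covariance at most $\Gamma_0/n_j$. Given a value of $\wG$ satisfying \eqref{eq:dom}, $\|T_j\|_*^2$ is stochastically smaller than $C\chi_k^2/n_j$. So the event that \eqref{eq:dom} holds and $\|T_j\|_*>\eps$ is negligible. By \eqref{eq:dom} and the strong law for the heads,
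\[
\limsup_n\|\overline X_j-T_j-\mu_j\|_*\le C|a_j-(a_j^m,0)|.
\]
Apply Lemma \ref{lem:transfer}, then let $m\to\infty$ and $\eps\to0$.

d) We have $\|x\|_*^2=\langle x,Gx\rangle$, where $G$ is the inverse of $\wG$ on $V_k$, extended by zero. Therefore
\[
\|\Gamma u-\wG u\|_*^2=\|\Gamma u\|_*^2-2\langle\Gamma u,\Pi u\rangle+\langle\wG u,\Pi u\rangle .
\]
By b) and the Cauchy--Schwarz inequality, $\limsup\|\Gamma u\|_*^2\le\langle u,\Gamma u\rangle$. By a), the other two terms add up in the limit to $-\langle u,\Gamma u\rangle$.
\end{proof}

We now choose a convenient basis of $V_k$. Fix $m$ and put $v_\ell=\Pi e_\ell$ for $\ell\le m$. By Lemma \ref{lem:pc}a), these vectors are linearly independent for large $n$. Complete them with a $\|\cdot\|_n$-orthonormal basis, chosen as a function of $\wG$, of
\[
V'=\{v\in V_k:\langle v,\wG e_\ell\rangle=0,\ \ell\le m\}.
\]
This space is the $\|\cdot\|_n$-orthogonal complement of $v_1,\dots,v_m$ in $V_k$. Split $y=(y_1,y_2)$ and the matrices $S_j$ accordingly, and put $M=S_{D,22}-S_{H,22}$. Then
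\begin{equation}\label{eq:M}
S_{D,22}=I+(n_H/n)M,\qquad S_{H,22}=I-(n_D/n)M .
\end{equation}
Let $\widehat\Sigma_j^m$ be the covariance matrix of the heads in sample $j$, and let $\operatorname{cov}_j$ denote covariance in that sample. The next two lemmas use the fact that scores with weights determined by a scatter matrix inherit the spherical symmetry of Gaussian data, as in L\"auter et al.\ (1998).

\begin{lemma}\label{lem:block}
Given $\eps>0$, for every sufficiently large $m$, almost surely for large $n$, each of the following quantities is at most $\eps$:
\begin{gather*}
\|M\|,\qquad \big|\,\|M\|_F-\sqrt2\,\tau_n\big|,\qquad \|\operatorname{cov}_j(y_2,\xi^m)\|_F,\\
\|S_j-\Sigma_j^m\oplus S_{j,22}\|_F,\qquad |\bar y_j-(a_j^m,0)| .
\end{gather*}
\end{lemma}

\begin{proof}
Work first under $\PP^m$, conditionally on the heads and on $\wG$. Let $\mathcal L\subset\mathbb R^n$ be the orthogonal complement of the two group indicators and the $m$ head columns. Its dimension is $N=n-m-2$. Let $k'=\dim V'$, so that $k-m\le k'\le k$. Let $\sqrt n\,O$ be the $n\times k'$ matrix with rows $y_2(X_{j,i})-y_2(\overline X_j)$. The columns of $O$ are orthonormal and lie in $\mathcal L$.

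Apply to the rows of the data an orthogonal transformation of $\mathbb R^n$ that is the identity on $\mathcal L^\perp$. This preserves the conditional law given the heads, leaves $\wG$ unchanged, and rotates $O$. Hence $O$ is a uniform frame in $\mathcal L$.

We have $M=O^\top\Theta O$, where $\Theta$ is the compression to $\mathcal L$ of the diagonal matrix with entries $n/n_D$ in group $D$ and $-n/n_H$ in group $H$. With $\nu=1/n_D+1/n_H$,
\[
\|\Theta\|\le C,\qquad\tr\Theta=O_m(1),\qquad\tr\Theta^2=n^2\nu+O_m(1).
\]
The moments of the uniform distribution on the sphere give
\[
\E M_{11}^2=\frac{2\tr\Theta^2+(\tr\Theta)^2}{N(N+2)},\qquad \E M_{12}^2=\frac{N\tr\Theta^2-(\tr\Theta)^2}{(N-1)N(N+2)} .
\]
Thus $\E\|M\|_F^2=k'(k'+1)\nu\{1+O_m(1/n)\}$. The function $\|M\|_F$ is $C$-Lipschitz in $O$, so by (F1) its variance is $O(1/n)$. It follows that $\E\|M\|_F=\sqrt2\,\tau_n+O_m(n^{-1/2})$. By (F1) again, the event that the second quantity exceeds $\eps$ is negligible.

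For a unit vector $u$, the variable $u^\top Mu$ is $C$-Lipschitz and has mean $O_m(1/n)$. A $1/4$-net of the unit sphere gives $\PP^m(\|M\|>\eps)\le2\cdot9^ke^{-n\eps^2/C}$ for large $n$. This event is negligible too.

Let $\Xi_j$ be the $n\times m$ matrix containing the centred heads of group $j$, with zeros in the rows of the other group. Then $\operatorname{cov}_j(y_2,\xi^m)=\sqrt n\,O^\top\Xi_j/n_j$. Restrict to the event $\|\widehat\Sigma_j^m\|\le2\|\Sigma_j\|$, which holds for large $n$ almost surely under $\PP$. There the Frobenius norm of this matrix is $C$-Lipschitz in $O$, and its second moment is at most $Cmk/n$. So its exceeding $\eps$ is negligible. Lemma \ref{lem:transfer} now yields the first three bounds under $\PP$.

By Lemma \ref{lem:pc}a), $|y_1(x)-\xi^m(x)|\le o(1)\|x\|$. Hence the mean of $y_1$ in sample $j$ tends to $a_j^m$, and $S_{j,11}\to\Sigma_j^m$. Since $\|S_{j,22}\|\le C$, we also get $\|S_{j,21}-\operatorname{cov}_j(y_2,\xi^m)\|_F\to0$. After decreasing $\eps$, this gives the fourth bound.

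It remains to bound $y_2(\overline X_j)$. Put $c=\Sigma^{-1}a_j$ and $u=\sum_{\ell\le m}c_\ell e_\ell$. The vector $\wG u$ is orthogonal to $V'$. Thus
\[
|y_2(\overline X_j)|\le\|\overline X_j-\wG u\|_*\le\|\overline X_j-\mu_j\|_*+\|\mu_j-\Gamma u\|_*+\|\Gamma u-\wG u\|_* .
\]
By Lemma \ref{lem:pc} and \eqref{eq:dom}, the upper limit is at most $C|a_j-\Sigma(c^m,0)|$. This tends to $0$ as $m\to\infty$.
\end{proof}

Write $q=\wU_Q$, and let $\widehat P_j$ be the empirical measure of sample $j$. In that sample, regress the curves by least squares on an intercept and the head. Let $X^\circ_{j,i}$ be the fitted curves and $\Omega_j$ the covariance operator of the residuals. Let $\mathcal F$ be the $\sigma$-field generated by these objects in both samples, and put
\[
\widetilde P_j=\frac1{n_j}\sum_i\GG(X^\circ_{j,i},\Omega_j).
\]
This law has mean $\overline X_j$ and covariance $\wG_j$. So $q$ is $\mathcal F$-measurable, and it has the same mean $\bar q_j$ under $\widetilde P_j$ and $\widehat P_j$. Let $\sigma_j^2$ be the average over $i$ of the variance of $q$ under $\GG(X^\circ_{j,i},\Omega_j)$.

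\begin{lemma}\label{lem:resample}
Let the data have law $\PP^m$, or let $m=0$ and let both populations be Gaussian with injective covariances. Let $f$ be an $\mathcal F$-measurable $1$-Lipschitz function. For each $\eps>0$ there is $\kappa=\kappa(m,\eps)>0$ such that, for $k\le\kappa n$ and large $n$, the inequality
\[
|\widehat P_jf(q)-\widetilde P_jf(q)|>\eps\sigma_j
\]
has probability at most $2e^{-c\eps^2n}$. The constant $c>0$ depends only on $\pi_D$.
\end{lemma}

\begin{proof}
Put $N=n_j$. Let $\mathcal L_j\subset\mathbb R^N$ be the orthogonal complement of the constant vector and the head columns of sample $j$. Rotations of $\mathcal L_j$ preserve the conditional law given the heads, and they fix the variables generating $\mathcal F$. Therefore, given $\mathcal F$, the vectors $y(X_{j,i})$ are jointly distributed as $y(X^\circ_{j,i})+Lz_i$. Here $L$ is the square root of the residual covariance matrix of $y$, and $z_i^\top$ is the $i$th row of $\sqrt NO$, for a uniform $k$-frame $O$ in $\mathcal L_j$.

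The scores thus have the form $\alpha_i+c_i^\top z_i+z_i^\top Rz_i$, with $\mathcal F$-measurable coefficients. Under $\widetilde P_j$, the vector $z_i$ is replaced by $g\sim N(0,I_k)$, and $\sigma_j^2=N^{-1}\sum|c_i|^2+2\|R\|_F^2$. Since $\sum|Rz_i|^2=N\|R\|_F^2$ for every frame, the Cauchy--Schwarz inequality shows that $\widehat P_jf(q)$ is Lipschitz in $O$ with constant
\[
\Big(N^{-1}\sum_i|c_i|^2\Big)^{1/2}+2\|R\|_F\le2\sigma_j .
\]

By (F1), it suffices to compare its conditional mean with $\widetilde P_jf(q)$. Let $p_i$ be the $i$th diagonal entry of the projection on $\mathcal L_j$, so that $\sum(1-p_i)=m+1$. Let $g'\sim N(0,I_{N-m-1})$ have $g$ as its first $k$ coordinates. Then $z_i$ is distributed as $\theta_ig$, with $\theta_i^2=Np_i/|g'|^2$, and
\[
N^{-1}\sum_i\E(\theta_i^2-1)^2=O_m(1/N).
\]
We also have $|\theta_i-1|\le|\theta_i^2-1|$ and $\E(g^\top Rg)^2\le(k+2)\|R\|_F^2$. By the Cauchy--Schwarz inequality, the two means differ by $O_m\{(k/N)^{1/2}\}\,\sigma_j$. This is at most $\eps\sigma_j/2$ when $\kappa$ is small.
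\end{proof}

\subsection{Proof of the results in Section \ref{sec:cons}}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $t_n=1+\tau_n$ and fix a $1$-Lipschitz function $f$ and a small $\eps>0$. Choose $m$ so large that the following three conditions hold.
\begin{itemize}
\item Lemma \ref{lem:block} applies.
\item $\Upsilon_m$ is within $\eps$ of $\Upsilon_Q$ in $L^2(\gamma)$ and in $L^1(P_j)$.
\item Lemma \ref{lem:transfer} applies to the events of Lemma \ref{lem:resample} for the function $f(\cdot-\bar q_j)$.
\end{itemize}
The bounds below hold almost surely for large $n$.

\emph{Step 1: the coefficients.} Lemma \ref{lem:block} and \eqref{eq:M} give $\|S_j\|,\|S_j^{-1}\|\le C$ and $\|M\|_F\le Ct_n$. They also give
\[
\|S_j^{-1}-(\Sigma_j^m)^{-1}\oplus S_{j,22}^{-1}\|_F\le C\eps .
\]
Moreover, $S_{H,22}^{-1}-S_{D,22}^{-1}=S_{H,22}^{-1}MS_{D,22}^{-1}$, and this differs from $M$ by at most $C\eps\|M\|_F$ in Frobenius norm. Hence
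\begin{equation}\label{eq:coef}
\|\widehat B-B_m\oplus M\|_F\le C\eps t_n,\qquad|\widehat b-(b_m,0)|\le C\eps .
\end{equation}

\emph{Step 2: the mean scores.} We have
\[
\bar q_j=\tfrac12\tr(\widehat BS_j)+\tfrac12\bar y_j^\top\widehat B\bar y_j+\widehat b^\top\bar y_j .
\]
The matrix $S_D-S_H$ is within $2\eps$ of $(\Sigma_D^m-\Sigma_H^m)\oplus M$ in Frobenius norm. By \eqref{eq:coef},
\[
\bar q_D-\bar q_H=\E\Upsilon_m(X_D)-\E\Upsilon_m(X_H)+\tfrac12\|M\|_F^2+O(\eps t_n^2).
\]
Put $J=\E\Upsilon_Q(X_D)-\E\Upsilon_Q(X_H)$. Since $\eps$ is arbitrary, almost surely
\begin{equation}\label{eq:means}
\bar q_D-\bar q_H=J+\tau_n^2+o(t_n^2).
\end{equation}

\emph{Step 3: the centred scores.} Under $\widetilde P_j$, we can write $y=\bar y_j+K\zeta+Lg$. Here $\zeta$ is drawn uniformly from the centred heads of sample $j$, the vector $g=(g_1,g_2)\sim N(0,I_k)$ is independent of $\zeta$, and
\[
K=\operatorname{cov}_j(y,\xi^m)(\widehat\Sigma_j^m)^{-1},\qquad L^2=S_j-K\widehat\Sigma_j^mK^\top .
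\]
By Lemma \ref{lem:block}, $K$ is within $C\eps$ of $(I_m,0)^\top$ and $L^2$ is within $C\eps$ of $0\oplus I$, in operator norm. Thus $\|L-0\oplus I\|\le C\sqrt\eps$. The linear map $\omega=(\zeta,g)\mapsto K\zeta+Lg$ is therefore within $C\sqrt\eps$ of $\omega\mapsto(\zeta,g_2)$ in operator norm.

Regard $\Upsilon_m$ as a function of the head. Using \eqref{eq:coef}, we get
\begin{equation}\label{eq:decomp}
q=\Upsilon_m(a_j^m+\zeta)+\tfrac12g_2^\top Mg_2+(\omega^\top R\omega+r^\top\omega)+\text{constant},
\end{equation}
where $\|R\|_F+|r|\le C\sqrt\eps\,t_n$.

We claim that the mean absolute deviation of $\omega^\top R\omega+r^\top\omega$ from its mean is at most $C(\|R\|_F+|r|)$. For the linear terms and the terms involving $g$, this follows by computing variances, since $\|\widehat\Sigma_j^m\|\le C$. The remaining term is $\zeta^\top R_{11}\zeta$. As $m$ is fixed, the strong law holds uniformly over $\|R_{11}\|_F\le1$. So its mean absolute deviation converges uniformly to the population value, which is at most $C$ by \eqref{eq:ent}. This proves the claim. The same variance computation, conditionally on $\zeta$, gives $\sigma_j\le Ct_n$.

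The first two terms in \eqref{eq:decomp} are independent. By the strong law, the law of the first converges in $W_1$ to that of $\Upsilon_m(X_j)$. Diagonalize $M$ and apply (F2). After centring, the second term is within $C\|M\|\le C\eps$ of $N(0,\|M\|_F^2/2)$ in $W_1$, and hence within $C\eps$ of $N(0,\tau_n^2)$. Consequently, with $Y_j^0=\Upsilon_Q(X_j)-\E\Upsilon_Q(X_j)$,
\[
|\widetilde P_jf(q-\bar q_j)-\E f(Y_j^0+\tau_nZ)|\le C\sqrt\eps\,t_n ,
\]
where $\tau_n$ is held fixed in the expectation. By Lemmas \ref{lem:resample} and \ref{lem:transfer}, the same bound holds with $\widehat P_j$ in place of $\widetilde P_j$. Since $\eps$ is arbitrary, almost surely
\begin{equation}\label{eq:centred}
\widehat P_jf(q-\bar q_j)=\E f(Y_j^0+\tau_nZ)+o(t_n).
\end{equation}
We fix an event of probability one on which \eqref{eq:means} holds and \eqref{eq:centred} holds for all $f(s)=|s-r|$, $r\in\mathbb Q$.

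\emph{Step 4: the estimated curve.} Let $\tau_n\to\tau<\infty$ along a subsequence. The function $r\mapsto\E|Y-r|$ is convex, with right derivative $2\PP(Y\le r)-1$. So \eqref{eq:centred} implies that the empirical law of $q-\bar q_j$ converges weakly to that of $Y_j^0+\tau Z$.

Subtract from all scores the constant $\bar q_H-\E\Upsilon_Q(X_H)$, which does not alter $\widehat\ROC$. By \eqref{eq:means}, the two empirical laws converge to those defining $\ROC_\tau$. If $\tau>0$, these laws have positive densities, so $\ROC_\tau$ is regular. If $\tau=0$, they are continuous under the hypothesis of a), by Proposition \ref{prop:pop}c). Lemma \ref{lem:roc} gives b) and the assertion on $\widehat\ROC$ in a).

If $\tau_n\to\infty$, then $\widehat P_j|q-\bar q_j|=O(\tau_n)$, whereas $\bar q_D-\bar q_H\sim\tau_n^2$. By Markov's inequality, the threshold $(\bar q_D+\bar q_H)/2$ misclassifies a vanishing fraction of each sample. This proves c).

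\emph{Step 5: the conditional curve.} Let $\tau_n\to0$, so that $\|M\|_F\le2\eps$ for large $n$. By \eqref{eq:coef}, up to a constant,
\[
q=\Upsilon_m(y_1)+y^\top Ry+r^\top y,\qquad\|R\|_F+|r|\le C\eps .
\]
Given the data, let $x\sim\gamma$. Then $y(x)$ is centred Gaussian. By \eqref{eq:dom} and $\|S_j\|\le C$, its covariance matrix has norm at most $C$. So the last two terms have variance at most $C\eps^2$. By Lemma \ref{lem:pc}a), $\Upsilon_m(y_1)\to\Upsilon_m(\xi^m)$ in $L^2(\gamma)$.

It follows that $q-\E_\gamma q\to\Upsilon_Q$ in $L^2(\gamma)$, and hence in $P_j$-probability. Lemma \ref{lem:roc} completes the proof of a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Take $m=0$ in Lemma \ref{lem:resample}, so that $\widetilde P_j=\GG(\overline X_j,\wG_j)$. Let $\widehat F_j$ and $\widetilde F_j$ be the distribution functions of $q$ under $\widehat P_j$ and $\widetilde P_j$. The difference $\overline X_D-\overline X_H$ is non-degenerate and independent of $V_k$. Hence $q$ is almost surely non-constant and $\sigma_j>0$. We first show that, for any Gaussian pair,
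\begin{equation}\label{eq:kolm}
\|\widehat F_j-\widetilde F_j\|_\infty\to0\quad\text{almost surely.}
\end{equation}
Put $q^*=(q-\bar q_j)/\sigma_j$. Lemma \ref{lem:resample}, a union bound over $k$ and the Borel--Cantelli lemma give $\widehat P_j|q^*-r|-\widetilde P_j|q^*-r|\to0$ for all $r\in\mathbb Q$. The laws of $q^*$ under $\widetilde P_j$ are centred with unit variance. So every subsequence has a further subsequence along which they converge in $W_1$, and the limit is continuous by (F3). As in Step 4 above, the empirical laws converge weakly to the same limit. P\'olya's theorem gives \eqref{eq:kolm}.

Up to a constant, $q$ is the log-likelihood ratio between $N(\bar y_D,S_D)$ and $N(\bar y_H,S_H)$. If $d_n$ is the total variation distance between these laws, then
\[
d_n=\sup_t\{\widetilde F_H(t)-\widetilde F_D(t)\}=\|\widetilde F_H-\widetilde F_D\|_\infty .
\]

a) Assumption \textbf{B1} holds with $\gamma=P_H$. Up to a constant, $\Upsilon_Q$ is $\Lambda=\log(dP_D/dP_H)$.

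Suppose that $k_n^2/n\to0$. If $P_D\ne P_H$, then $\ROC_0=\ROC^*$ by the Neyman--Pearson lemma, and Theorem \ref{th:main}a) gives the three convergences. If $P_D=P_H$, then $\bar q_D-\bar q_H\to0$ by \eqref{eq:means}. This difference is the sum of the two relative entropies between the fitted normal laws, so $d_n\to0$ by Pinsker's inequality. By \eqref{eq:kolm}, $\|\widehat F_D-\widehat F_H\|_\infty\to0$. The largest jump of $\widehat F_H$ also tends to $0$, because $\widetilde F_H$ is continuous. Hence $\widehat\ROC(p)\to p=\ROC^*(p)$ uniformly.

If $k_n^2/n\not\to0$, take a subsequence with $\tau_n\to\tau\in(0,\infty]$. Equivalence of the two laws implies $\AUC^*<1$ and $\YI^*<1$. So all three convergences fail when $\tau=\infty$.

Let $\tau<\infty$. The log-likelihood ratio of $P_D\otimes N(\tau,1)$ to $P_H\otimes N(0,1)$ is $\Lambda(x)+\tau z-\tau^2/2$. Hence $\ROC_\tau$ is the optimal curve for this pair, and $\ROC_\tau\ge\ROC^*$. Its Youden index is the total variation distance
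\[
\E\big(1-e^{\Lambda(X_H)}e^{\tau Z-\tau^2/2}\big)_+>\E\big(1-e^{\Lambda(X_H)}\big)_+=\YI^* .
\]
The inequality is Jensen's, and it is strict because $e^{\tau Z-\tau^2/2}$ has mean one and is unbounded above and arbitrarily close to zero. The two continuous curves therefore differ, and the area under $\ROC_\tau$ exceeds $\AUC^*$. By Theorem \ref{th:main}b), all three convergences fail.

b) Let $(u_\ell)$ be an orthonormal basis of $\HH$, and fix $r\ge1$. The vector $(\langle x,\Pi u_\ell\rangle)_{\ell\le r}$ is a function of $y(x)$. By Lemma \ref{lem:pc}a), its Gaussian law under $\widetilde P_j$ converges to the non-degenerate law of $(\langle X_j,u_\ell\rangle)_{\ell\le r}$. Thus $\liminf d_n$ is at least the total variation distance between these two marginals. By singularity, that distance increases to $1$ as $r\to\infty$.

So $d_n\to1$. By \eqref{eq:kolm}, there are thresholds $s_n$ with $\widehat F_H(s_n)\to1$ and $\widehat F_D(s_n)\to0$. Hence $\widehat\ROC(p)\to1$ for every $p$.
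\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lin}]
Put $c_m=\{w\Sigma_D^m+(1-w)\Sigma_H^m\}^{-1}(a_D^m-a_H^m)$. As in Proposition \ref{prop:pop}, $c_m^\top\xi^m\to\Upsilon_L$ in $L^2(\gamma)$ and in $L^2(P_j)$. Since $\mu_D\ne\mu_H$, the index $\Upsilon_L$ is non-zero, and $\Upsilon_L(X_j)$ has a continuous distribution.

Fix a small $\eps$ and a large $m$. By Lemma \ref{lem:block} and \eqref{eq:M}, the coefficient vector of $\wU_L$ is eventually within $C\eps$ of $(c_m,0)$. The second moment matrix of $y$ has norm at most $C$ under $\widehat P_j$, by the same lemma, and under $\gamma$, by \eqref{eq:dom}. Moreover, $|y_1(x)-\xi^m(x)|\le o(1)\|x\|$. Thus, for large $n$, $\wU_L$ is within $C\eps$ of $c_m^\top\xi^m$ in $L^2(\widehat P_j)$ and in $L^2(\gamma)$.

Apply the strong law to $c_m^\top\xi^m$, and let $m\to\infty$ and $\eps\to0$. The laws of $\wU_L$ under $\widehat P_j$ and under $P_j$ then converge weakly to that of $\Upsilon_L(X_j)$. Lemma \ref{lem:roc} concludes the proof.
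\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Fix an outcome for which the coefficients converge and $\widehat P_j\to P_j$ weakly. Almost every outcome has these properties, by Varadarajan's theorem. By the uniform boundedness principle, $\|\widehat A\|$ and $\|\widehat\alpha\|$ are bounded. Hence $\wU(x_n)\to\Upsilon(x)$ whenever $x_n\to x$. The extended continuous mapping theorem shows that the law of $\wU$ under $\widehat P_j$ converges weakly to that of $\Upsilon(X_j)$. Now apply Lemma \ref{lem:roc}.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. \emph{J. Amer. Statist. Assoc.}, 113, 1210--1218.
\item Bianco, A. M., Boente, G. and Pardo-Fern\'andez, J. C. (2024). ROC curve analysis for functional markers. arXiv:2407.20929.
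\item Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.}, 8, 233--248.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\item Copas, J. B. and Corbett, P. (2002). Overestimation of the receiver operating characteristic curve for logistic regression. \emph{Biometrika}, 89, 315--331.
\item Dai, X., M\"uller, H.-G. and Yao, F. (2017). Optimal Bayes classifiers for functional data and density ratios. \emph{Biometrika}, 104, 545--560.
\item Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B}, 74, 267--286.
\item Haff, L. R. (1979). An identity for the Wishart distribution with applications. \emph{J. Multivariate Anal.}, 9, 531--544.
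\item Hucker, L. and Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.
\item Kraus, D. and Stefanucci, M. (2019). Classification of functional fragments by regularized linear classifiers with domain selection. \emph{Biometrika}, 106, 161--180.
\item L\"auter, J., Glimm, E. and Kropf, S. (1998). Multivariate tests based on left-spherically distributed linear scores. \emph{Ann. Statist.}, 26, 1972--1988.
\item Meckes, E. S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\item Rao, C. R. and Varadarajan, V. S. (1963). Discrimination of Gaussian processes. \emph{Sankhy\=a A}, 25, 303--330.
\item Raudys, S. J. and Jain, A. K. (1991). Small sample size effects in statistical pattern recognition: recommendations for practitioners. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 13, 252--264.
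\item Wang, S., Shang, Z., Cao, G. and Liu, J. S. (2021). Optimal classification for functional data. arXiv:2103.00569.
\end{list}
\end{document}
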